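# Provably Faster Projected and Proximal Gradient Descent via the Same Long Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a closed-form guarantee for the proximal gradient method under every positive stepsize pattern. The nonsmooth term enters only through the initial condition. The guarantee yields a test for straightforwardness that takes $O(t^2)$ arithmetic operations on a pattern of length $t$ and covers unconstrained, constrained and composite problems at once. Numerical evidence had suggested that these three settings need successively shorter steps. We prove that, for the pattern families tested there, all three admit the same patterns up to an arbitrarily small tolerance. One extra step gives the proximal method the best known fixed-schedule rate of gradient descent at every horizon, and a single schedule gives it the optimal anytime rate. We also prove a conjecture of Grimmer, Shu and Wang on straightforwardness and refute their proposed longest patterns.

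## 1 Introduction

This work asks whether long steps must be shortened when a problem has constraints or a nonsmooth regularizer. Let $F=f+r$, where $f\colon\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient and $r$ is closed, proper and convex. Assume $F$ has a minimizer $x_\star$. Given $x_0\in\operatorname{dom}r$ and a pattern $h=(h_0,\dots,h_{t-1})$ of positive stepsizes, we iterate
$$x_{j+1}=\operatorname{prox}_{(h_j/L)r}\Big(x_j-\frac{h_j}{L}\nabla f(x_j)\Big).\tag{1.1}$$
Write $\delta_j=F(x_j)-F(x_\star)$, $H=\sum_jh_j$ and $\operatorname{avg}(h)=H/t$.

For $r=0$, Grimmer [1] showed that repeating a *straightforward* pattern converges at rate $LD^2/(\operatorname{avg}(h)T)$, and he certified seven patterns by semidefinite programming. His experiment [1, Figure 2] indicated that fewer patterns work with projections, and fewer still with general proximal steps. Our analysis treats all three settings through the same three numbers.

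A *cut set* is a possibly empty set $J=\{j_1<\dots<j_k\}$ of indices with $h_j>1$. Deleting these steps leaves $k+1$ possibly empty blocks. Let $s_a$ be one plus the sum of the stepsizes in block $a$, for $a=0,\dots,k$. Define
$$\pi_J=\frac{\prod_{j\in J}(h_j-1)}{s_0s_1\cdots s_k},\qquad \omega(s)=\frac{s^2}{2s-1},$$
$$\Phi(h)=\max_J\pi_J^2,\qquad \Gamma(h)=\max_J\pi_J^2\,\omega(s_k),\qquad \Theta(h)=\max_{J\neq\emptyset}\omega(s_0)\,\pi_J^2\,\omega(s_k).$$
Set $\Theta(h)=0$ if no step exceeds one. Each maximum is a longest path problem on $t+2$ ordered vertices, so it costs $O(t^2)$ operations.

The initial condition is measured by
$$\mathcal E=L\|x_0-x_\star\|^2+2\big(r(x_0)-r(x_\star)+\langle\nabla f(x_\star),x_0-x_\star\rangle\big).$$
This equals $L\|x_0-x_\star\|^2$ when $r=0$. By convexity of $f$, it never exceeds $L\|x_0-x_\star\|^2+2\delta_0$. Let $\mathcal G(x)=L\big(x-\operatorname{prox}_{r/L}(x-\nabla f(x)/L)\big)$ be the gradient mapping, and let $\operatorname{rev}h$ be $h$ reversed.

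**Theorem 1.1.** *For every positive pattern $h$ and every problem as above, the iteration (1.1) satisfies the following.*

*(a) $\delta_t\le\frac12\Gamma(h)\,\mathcal E$.*

*(b) If $\Theta(h)<1$, then for all $\delta\ge\delta_0$ and all positive $E\ge\mathcal E$,*
$$\delta_t\le\delta-\min\Big\{\frac{H\delta^2}{E},\ \frac{1-\Theta(h)}2\,\delta\Big\}.$$

*(c) $\|\mathcal G(x_t)\|^2\le L\min\{\Phi(h)\,\mathcal E,\ 2\,\Gamma(\operatorname{rev}h)\,\delta_0\}$.*

Throughout, $\rho=1+\sqrt2$ and $\nu=\log_2\rho\approx1.2716$. Table 1 lists some resulting rates.

| Length | Pattern $h$ | $\Theta(h)$ | Rate for any $r$ |
|---|---|---|---|
| $2$ | $(2.9,1.5)$ | $0.9025$ | $LD^2/(2.2\,T)$ |
| $3$ | $(1.5,4.9,1.5)$ | $0.950625$ | $LD^2/(2.63\,T)$ |
| $7$ | $(1.5,2.2,1.5,12,1.5,2.2,1.5)$ | $0.9801$ | $LD^2/(3.2\,T)$ |
| $15$ | Theorem 2.4 | $<1$ | $LD^2/(4.08\,T)$ |
| $t$ | Theorem 2.4 | $\le1/2$ | $O(LD^2/(t^{\nu-1}T))$ |

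*Table 1: Guarantees from repeating a pattern, omitting $O(1/T^2)$ terms. The first three patterns are from [1], where they were certified for $r=0$.*

Earlier work mostly concerns $r=0$. Altschuler and Parrilo [2] obtained the rate $T^{-\nu}$ with silver stepsizes, and Grimmer, Shu and Wang [3] built straightforward patterns of unbounded average. The best known constants come from the composition rules of [4,5]. Zhang, Lee, Du and Chen [6] obtained the anytime rate $T^{-2\nu/(1+\nu)}$. Both rates are optimal for fixed schedules [7,8]. Daccache [9] and Eloi [10] studied conjectured closed forms for two and three steps. Products over selected steps, similar to $\pi_J$, drive the lower bounds of Ma and Chen [11] and Ye and Liu [7].

The closest work for general $r$ is by Bok and Altschuler. They proved the silver rate for (1.1) at horizons $2^k-1$ [12]. They also gave a recipe for converting structured unconstrained certificates into composite ones [13], whose sign and semidefiniteness conditions are verified method by method. *Our main contribution is a composite guarantee for all positive patterns, together with its consequences for straightforwardness.*

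The test $\Theta(h)<1$ is exact for the families plotted in [1], but it is not necessary in general. We determine the longest straightforward patterns of general length only up to a constant factor.

**Outline.** Section 2 derives convergence guarantees from Theorem 1.1. Section 3 proves that theorem, and Section 4 lists open questions.

### 1.1 Sketch of Proof Technique: Reducing a Composite Pattern to Three Iterates

We follow the points $w_j=x_j-\nabla f(x_j)/L$ in place of the iterates. They satisfy a Euclidean distance inequality for a single convex function $\Psi$, in which $r$ no longer appears separately.

A convergence proof is then a weighted sum of relations between the steps that exceed one. We write this sum in terms of one height per step. For a fixed trajectory it is convex in each height, so it suffices to bound it at extreme heights. There the pattern either splits into shorter ones or involves at most three iterates, which we handle by hand.

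## 2 Straightforward Patterns for Composite Problems

Following [1], call $h$ *$\epsilon$-straightforward* for a class of problems, with parameter $\Delta\in(0,1/2]$, if on that class
$$\|x_0-x_\star\|\le D,\quad\delta_0\le\delta\le LD^2\Delta\quad\Longrightarrow\quad\delta_t\le\delta-\frac{H-t\epsilon}{LD^2}\,\delta^2 .$$
*Straightforward* means $\epsilon=0$. We consider three nested classes: unconstrained ($r=0$), constrained ($r$ an indicator function) and composite (any $r$).

### 2.1 Convergence Guarantees for Repeated Patterns

**Theorem 2.1.** *Suppose $\Theta=\Theta(h)<1$, and let $\Delta_0=\min\{\frac12,\frac{1-\Theta}{2H}\}$.*

*(i) The pattern is straightforward for unconstrained problems with parameter $\Delta_0$. For every $\epsilon>0$, it is $\epsilon$-straightforward for composite problems with parameter $\min\{\Delta_0,\epsilon/(2\operatorname{avg}(h))\}$.*

*(ii) Suppose $H\ge2$ and $\|x-x_\star\|\le D$ whenever $F(x)\le F(x_0)$. Then repeating $h$ gives $\delta_T\le LD^2/(\operatorname{avg}(h)T)+O(1/T^2)$ at multiples $T$ of $t$.*

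*Proof.* Apply Theorem 1.1(b) with $E=LD^2$ when $r=0$, and with $E=LD^2+2\delta$ in general. Part (i) follows from $1/(1+2\Delta)\ge1-2\Delta$.

For (ii), each round ends in the initial level set, so the bound applies to every round with $\delta$ the current gap. The second term of the minimum is active only when $\delta\ge(1-\Theta)LD^2/(2H)$. It then contracts the gap by a fixed factor, so it is active finitely often. Afterward each round increases the reciprocal gap by at least $H/(LD^2+(2-H)\delta)\ge H/(LD^2)$. ∎

The next result covers both families plotted in [1, Figure 2].

**Theorem 2.2.** *Let $h=(a,b)$ or $h=(a,b,a)$ with $a,b>0$. In each of the three classes, $h$ is $\epsilon$-straightforward for all $\epsilon>0$ if and only if $\Theta(h)<1$.*

*Proof.* Sufficiency is Theorem 2.1. Suppose $\Theta(h)\ge1$. Since $D$ may be taken arbitrarily large, it suffices to find an unconstrained problem with $\delta_t\ge\delta_0>0$. Write $\Theta_J$ for the term of $J$ in $\Theta(h)$. The following univariate problems have $L=1$ and $\delta_t/\delta_0=\Theta_J$.

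- For $J=\{j\}$, let $f'(x)$ be $x$ clipped to $[-(h_j-1)/(2s_1-1),\,1]$, and take $x_0=s_0$.
- For $J=\{0,\dots,t-1\}$, take $f(x)=x^2/2$ and $x_0=1$.
- For $t=3$ and $J=\{0,2\}$, take $f'(x)=\max\{x,-(a-1)/(1+b)\}$ and $x_0=1$.

Only $\{0,1\}$ and $\{1,2\}$ with $t=3$ remain. Both have $\Theta_J^2=\Theta_{\{1\}}\Theta_{\{0,1,2\}}$, so one of the listed sets attains the maximum. ∎

This confirms the conjecture of [1] that straightforward positive pairs have supremal sum $4.5$. Indeed, let $a\le b$ be the two steps, in either order. If $a\le1.5$, then $b<1+\sqrt{1+2a}\le3$. Otherwise $(a-1)(b-1)<1$ and $a-1\in(1/2,1)$, so again $a+b<4.5$.

### 2.2 Long Patterns of Every Length

Call $h$ *s-tight* if $\Phi(h)=(1+H)^{-2}$, and *f-tight* if $\Gamma(h)=(1+2H)^{-1}$. Each condition says that $J=\emptyset$ attains the maximum. The empty pattern satisfies both. The first two joins below are those of [4,5], which we check against our quantities.

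**Lemma 2.3.** *Let $a,b$ be patterns with sums $H_a,H_b$, and let $m\ge0$.*

*(i) Let $a,b$ be s-tight, $A=1+H_a$ and $B=1+H_b$. If $m(A+B+m)\le AB$, then $(a,1+m,b)$ is s-tight.*

*(ii) Let $a$ be s-tight, $b$ be f-tight, $A=1+H_a$ and $B=1+2H_b$. If $m^2(2A+2m+B)\le A^2B$, then $(a,1+m,b)$ is f-tight.*

*(iii) Let $a,b$ be f-tight, $A=1+2H_a$ and $B=1+2H_b$. Then $\Theta(\operatorname{rev}a,1+m,b)\le\max\{1/2,\,m^2/(AB)\}$.*

*Proof.* A cut set $J$ restricts to sets $J',J''$ on the left and right. If $J$ contains the middle step, then $\pi_J=m\pi_{J'}\pi_{J''}$, and each claim follows directly.

Otherwise, let $y\le A$ and $z\le B$ be the values of $s$ for the two blocks beside the middle step. Then $\pi_J=\pi_{J'}\pi_{J''}\,yz/(y+z+m)$, and the last factor increases in $y$ and $z$. This proves (i).

In (ii), the term of $J$ is at most $B/(A+B+m)^2$ if $J''\ne\emptyset$. It is at most $A^{-2}y^2/(2y+2m+B)$ if $J''=\emptyset$. Both are at most $1/(2A+2m+B)$.

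In (iii), the term is at most $yz/(4AB)$ if both restrictions are nonempty. It is at most $y/(2A)$ or $z/(2B)$ if only one is. ∎

Put $S_0=C_0=1$. With maxima over $i+j=n-1$, define
$$S_n=\max\tfrac12\Big(S_i+S_j+\sqrt{S_i^2+6S_iS_j+S_j^2}\Big),\qquad C_n=\max\tfrac14\Big(\sqrt{C_j}+\sqrt{C_j+8S_i}\Big)^2,$$
$$\Sigma_n=\max\tfrac12\big(\sqrt{C_i}+\sqrt{C_j}\big)^2 .$$
Taking equality in (i) and (ii) gives patterns of length $n$ that are s-tight with $1+H=S_n$, or f-tight with $1+2H=C_n$. These are the optimized schedules of [4,5]. Joining equal halves in (i) gives the silver pattern of length $2^k-1$, with $1+H=\rho^k$. Since $S_n$ increases, $C_n\ge2S_{n-1}$ and $\Sigma_n\ge C_{n-1}/2$, all three sequences are $\Omega(n^\nu)$.

**Theorem 2.4.** *For every $t\ge1$, there are patterns of length $t$ with $\Theta<1$ and $H$ arbitrarily close to $\Sigma_t$. There is also one with $\Theta\le1/2$ and $H\ge\Sigma_t/2$. In each of the three classes, the supremum of $\operatorname{avg}(h)$ over positive patterns that are $\epsilon$-straightforward for all $\epsilon>0$ has order $t^{\nu-1}$.*

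*Proof.* The pattern in Lemma 2.3(iii) has $H=(A+B)/2+m$. Let $m\uparrow\sqrt{AB}$, or take $m=\sqrt{AB/2}$.

For the upper bound we use [8, Theorem 2.2]. It gives an absolute constant $K$ with the following property. If a schedule of length $n$ contracts $\|x-x_\star\|$ by a uniform factor below one on all $1$-smooth, $1/\kappa$-strongly convex functions, then for $0<z\le\kappa$ at most $Knz^{-1/\nu}$ of its steps are at least $z$.

On that class, an $\epsilon$-straightforward pattern with $\epsilon<\operatorname{avg}(h)$ contracts the gap uniformly: take $D^2=\delta_0\max\{2\kappa,1/\Delta\}$. Enough repetitions therefore contract the distance. Since $\kappa$ is arbitrary, the $j$th largest step of $h$ is at most $(Kt/j)^\nu$. Hence $H=O(t^\nu)$. ∎

These results answer two questions about the patterns $\mathfrak h^{(k)}$ of [3]. By [3, (1.3)–(1.5)], $\mathfrak h^{(k)}$ is the join (iii) with $a=b$ and $m=A$, where $b$ is built from silver patterns by equality in (ii). Thus $\Theta(\mathfrak h^{(k)})\le1$.

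**Corollary 2.5.** *For $k\ge1$, the pattern $\mathfrak h^{(k)}/2$ is straightforward for unconstrained problems with $\Delta=\rho^{-2k}/64$. This proves [3, Conjecture 3.1]. Moreover, some straightforward pattern of length $15$ has a larger sum than $\mathfrak h^{(3)}$, contrary to the maximality proposed in [3, Section 3.2].*

*Proof.* Let $H$ be the sum of $\mathfrak h^{(k)}$. Halving sends $h_j-1$ to at most $(h_j-1)/2$, sends $s$ to at least $s/2$, and sends $2s-1$ to $s$.In a term of $\Theta$, the two end blocks contribute $2s-1$ to the denominator and the others contribute $s^2$. Each term therefore shrinks by a factor of at most $1-1/(2s_0)\le1-1/(2H)$. Theorem 2.1 gives $\Delta=1/(2H^2)$, and $H\le4\sqrt2\rho^k$ by [3, Lemma 1.1].

The recursions give $S_4>7.690$ and $C_2>7.581$, so $C_7>30.61$ and $\Sigma_{15}>61.22$. The sum of $\mathfrak h^{(3)}$ is $2(3+2\sqrt2)(3+\sqrt5)<61.04$. ∎

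### 2.3 Accelerated Rates at Every Horizon

In (3.6) we show that one preliminary step of size one, from any $x_{-1}$, ensures $\mathcal E\le L\|x_{-1}-x_\star\|^2$. The nonsmooth term thus costs at most one iteration in Theorem 1.1(a).

**Theorem 2.6.** *Start within distance $D$ of $x_\star$.*

*(i) For every $T\ge1$, some schedule of $T$ proximal gradient steps has final gap at most $LD^2/(2C_{T-1})$.*

*(ii) One infinite schedule has gap $O(LD^2T^{-2\nu/(1+\nu)})$ at every $T\ge1$, with an absolute constant.*

Both orders are optimal for fixed schedules, already when $r=0$ [8]. For large $T$, the bound in (i) is about half that of [12].

*Proof.* For (i), follow the preliminary step by the f-tight pattern of length $T-1$.

For (ii), we repeat growing silver patterns, as [6] does for $r=0$. After the preliminary step, begin with the empty pattern. Given a pattern with $1+H=S$, append a unit step and the silver pattern of length $2^k-1$, where $k$ is the largest integer with $\rho^{2k}\le S$. By Lemma 2.3(i), the result is s-tight with $1+H=S'=S+\rho^k$.

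Consider a prefix ending in the appended part, and a cut set of this prefix whose last block has value $s$. In the completed pattern that block has value $s'\le\min\{s+\rho^k,S'\}$. By s-tightness, the cut set contributes at most
$$\frac{(s'/S')^2}{2s-1}\le\frac{2s+2\rho^{2k}}{S'^2}\le\frac4{S'}\le4\rho^{-2k}$$
to the prefix's $\Gamma$. Level $i$ is appended at most $\rho^{i+2}$ times and uses $2^i$ steps each time. Hence $T=O((2\rho)^k)$, which gives the rate. ∎

## 3 Certificates for Arbitrary Patterns

We now prove Theorem 1.1. Scale and shift so that $L=1$ and $F(x_\star)=0$. For $j\in\{\star,0,\dots,t\}$, put $g_j=\nabla f(x_j)$ and $w_j=x_j-g_j$. Each step has the form
$$x_{j+1}=x_j-h_jv_j,\qquad v_j=g_j+u_j,\qquad u_j\in\partial r(x_{j+1}).$$
Define the times $\tau_j=\sum_{i<j}h_i$ and $p_j=\tau_j+1$.

### 3.1 A Change of Variables Absorbs the Nonsmooth Term

Let $\Psi=\varphi+M$, where
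$$\varphi(w)=\max_{i\in\{\star,0,\dots,t\}}\big\{f(x_i)+\langle g_i,w-x_i\rangle+\tfrac12\|g_i\|^2\big\},\qquad M(w)=\min_y\big\{r(y)+\tfrac12\|y-w\|^2\big\}.$$
Both functions are finite and convex. Also define
$$\phi_j=\Psi(w_j),\qquad G_j=2(\delta_j-\phi_j),\qquad E_j(w)=\|x_j-w\|^2+2r(x_j)-2M(w).$$
The number $\phi_j$ is the forward–backward envelope of [14] at $x_j$.

**Lemma 3.1.** *We have $\Psi\ge0=\Psi(w_\star)$, $E_0(w_\star)=\mathcal E$ and $G_j\ge\|\mathcal G(x_j)\|^2$. The following hold for all $w$.*

*(i) $\Psi(w)\ge\phi_j-\sqrt{G_j}\,\|w-w_j\|$.*

*(ii) If $m=h_j-1>0$, then $E_{j+1}(w)\le\|w_j-w\|^2+2m(\Psi(w)-\phi_j)+m^2G_j$.*

*(iii) Suppose $k\le l$ and $h_j\le1$ for $k\le j<l$. With $s=p_l-\tau_k$, we have $\delta_k\ge\delta_l+(s-1)G_l$ and*
$$\|w_l-w\|^2+2s\phi_l+s^2G_l\le E_k(w)+2s\Psi(w).$$

*Proof.* **Step 1: Affine minorants.** The standard inequality
$$f(x_j)\ge f(x_i)+\langle g_i,x_j-x_i\rangle+\tfrac12\|g_i-g_j\|^2$$
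gives $\varphi(w_j)=f(x_j)-\frac12\|g_j\|^2$. For $u\in\partial r(y)$,
$$M(w)\ge r(y)+\langle u,w-y\rangle-\tfrac12\|u\|^2.\tag{3.1}$$
Put $v=g_j+u$ and $\varepsilon=r(x_j)-r(y)-\langle u,x_j-y\rangle\ge0$. Adding the $j$th piece of $\varphi$ to (3.1) gives
$$\Psi(w)\ge\delta_j-\varepsilon-\tfrac12\|v\|^2+\langle v,w-w_j\rangle.\tag{3.2}$$
Taking $j=\star$, $y=x_\star$ and $u=-g_\star$ shows $\Psi\ge0$. Since $M(w_\star)=r(x_\star)+\frac12\|g_\star\|^2$, we get $\Psi(w_\star)=0$ and $E_0(w_\star)=\mathcal E$.

As in [15], consider
$$Q_j(\eta)=\max_v\big\{2\langle g_j,v\rangle-\|v\|^2+\tfrac2\eta\big(r(x_j)-r(x_j-\eta v)\big)\big\}.$$
Convexity of $r$ makes $Q_j$ nonincreasing in $\eta>0$. Its maximizer is given by the proximal gradient step $y=x_j-\eta v$, and its value is $\|v\|^2+2\varepsilon/\eta$. The definition of $M$ gives $Q_j(1)=G_j$. Thus $G_j\ge\|\mathcal G(x_j)\|^2$, and (3.2) for the unit step gives (i).

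**Step 2: Steps above one.** Use (3.1) and (3.2) with $(y,u)=(x_{j+1},u_j)$. Since $x_{j+1}+u_j=w_j-mv_j$,
$$E_{j+1}(w)\le\|x_{j+1}+u_j-w\|^2\le\|w_j-w\|^2+2m(\Psi(w)-\delta_j)+mh_jQ_j(h_j).\tag{3.3}$$
Now $Q_j(h_j)\le G_j$ gives (ii).

**Step 3: Runs of short steps.** Let $\tilde v_{j+1}=g_{j+1}+u_j\in\partial F(x_{j+1})$. For $h_j\le1$, cocoercivity of $\nabla f$ gives $\langle v_j-\tilde v_{j+1},\tilde v_{j+1}\rangle\ge0$. Hence $\|\tilde v_{j+1}\|\le\|v_j\|$ and $\delta_j-\delta_{j+1}\ge h_j\|\tilde v_{j+1}\|^2$.

For $j\ge1$, monotonicity of $\partial r$ gives $\|v_j\|\le\|\tilde v_j\|$, and (3.2) with $y=x_j$ gives $G_j\le\|\tilde v_j\|^2$. For $k\le j<l$ we therefore have
$$Q_j(h_j)\ge\|v_j\|^2\ge G_l,\qquad\delta_j\ge\delta_l+(\tau_l-\tau_j)G_l.$$

With $(y,u)=(x_{j+1},u_j)$, we have $r(x_{j+1})-r(x_j)=-\varepsilon-h_j\langle u_j,v_j\rangle$. Expanding $E_{j+1}$ and using (3.2) gives
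$$E_{j+1}(w)\le E_j(w)+2h_j(\Psi(w)-\delta_j)-h_j(1-h_j)Q_j(h_j).\tag{3.4}$$
Summing yields $E_l(w)\le E_k(w)+2(s-1)(\Psi(w)-\delta_l)-s(s-1)G_l$. The $l$th piece of $\varphi$ gives
$$\|w_l-w\|^2\le E_l(w)+2(\Psi(w)-\delta_l).\tag{3.5}$$
Adding these proves (iii). ∎

If $x_0$ comes from a unit step at $x_{-1}$, then (3.1) and nonexpansiveness of $x\mapsto x-\nabla f(x)$ give the bound used in Section 2.3:
$$\mathcal E=E_0(w_\star)\le\|x_{-1}-\nabla f(x_{-1})-w_\star\|^2\le\|x_{-1}-x_\star\|^2.\tag{3.6}$$

### 3.2 Inequalities Between Two and Three Steps

Call an index $j<t$ a *node* if $h_j>1$. We attach a number $d_j$ to each node. At the first node, set $d_j=\|w_j-w_\star\|^2$. For consecutive nodes $k<l$, put $m=h_k-1$ and $s=p_l-\tau_{k+1}$, and set
$$d_k-d_l=2m\phi_k-m^2G_k+2s\phi_l+s^2G_l.\tag{3.7}$$
Combining Lemma 3.1(ii) and (iii) and summing, all nodes $k<l$ and all $w$ satisfy
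$$N_{kl}(w):=2(p_l-p_k)\Psi(w)+\|w_k-w\|^2-\|w_l-w\|^2-d_k+d_l\ge0.\tag{3.8}$$
Taking $w=w_\star$ shows that $d_j\ge\|w_j-w_\star\|^2$ at every node.

For a polynomial $R(p)$ of degree at most two, define
$$\langle R\rangle_j=\tfrac12R''d_j+R'(p_j)\phi_j+R(p_j)G_j,\qquad[R]_{kl}=\langle R\rangle_k-\langle R\rangle_l.$$
Then (3.7) says $[(p-\tau_{k+1})^2]_{kl}=0$. At the first node $j$, Lemma 3.1(iii) gives
$$\langle p^2\rangle_j\le\mathcal E,\qquad\langle2p-1\rangle_j\le2\delta_0.\tag{3.9}$$

For nodes $k<l$ with $\ell=p_l-p_k$, let
$$e^-_{kl}=\frac{N_{kl}(w_k)}{2\ell},\qquad e^+_{kl}=\frac{N_{kl}(w_l)}{2\ell},\qquad e_{kl}=e^-_{kl}+e^+_{kl}\ge0.$$
Direct substitution gives
$$[(p-p_k)(p_l-p)]_{kl}=\ell\,e_{kl}.\tag{3.10}$$

**Lemma 3.2.** *(i) Let $k<l$ be nodes and $\deg P\le2$. If $P(p_l)=0$, $P(p_k)\ge0$ and $P'(p_k)\ge0$, then $[P]_{kl}\ge0$.*

*(ii) Let $k<j<l$ be nodes, $a=p_j-p_k$ and $b=p_l-p_j$. Then $e_{jl}\le e_{kj}+\frac{2a+b}b\,e_{kl}$.*

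*Proof.* In (i), $P$ is a nonnegative combination of $(p-p_k)(p_l-p)$ and $\ell^2-(p-p_k)^2$. The first is covered by (3.10). For the second, $N_{kl}(w_k)\ge0$ and Lemma 3.1(i) give
$$[\ell^2-(p-p_k)^2]_{kl}=\ell^2G_k+2\ell\phi_l-d_k+d_l\ge\big(\ell\sqrt{G_k}-\|w_k-w_l\|\big)^2.$$

For (ii), put $\theta_{kl}=e^-_{kl}-e^+_{kl}=\phi_k-\phi_l-\|w_k-w_l\|^2/\ell$. Convexity of the squared norm gives $\theta_{kj}+\theta_{jl}\le\theta_{kl}$. Since $N_{kl}=N_{kj}+N_{jl}$, we also have $b\,e^+_{jl}\le(a+b)e^+_{kl}$. Substitute both bounds into $e_{jl}=\theta_{jl}+2e^+_{jl}$ and use $-\theta_{kj}\le e_{kj}$. ∎

### 3.3 Convexity in the Heights

Take any increasing list of nodes and relabel it $0,\dots,n$. Given *heights* $Y_0,\dots,Y_n\ge0$, define
$$Z_i(p)=\left(\frac{\sqrt{Y_i}\,(p-p_{i-1})+\sqrt{Y_{i-1}}\,(p-p_i)}{p_i-p_{i-1}}\right)^2\quad(1\le i\le n),\qquad\Lambda(Y)=\sum_{i=1}^n[Z_i]_{i-1,i}.$$
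The polynomial $Z_i$ takes the values $Y_{i-1}$ and $Y_i$ at $p_{i-1}$ and $p_i$, and it has a zero in $[p_{i-1},p_i]$. By (3.10), $[Z_i]_{i-1,i}$ is a linear function of the heights minus $2\sqrt{Y_{i-1}Y_i}\,e_{i-1,i}/(p_i-p_{i-1})$. So $\Lambda$ is convex.

Call a polynomial $R$ of degree at most two *admissible* if $R''$, $R'(p_0)$ and $R(p_0)$ are nonnegative. Writing $Z_0=R$, we impose
$$Z_i(p_j)\ge Y_j\qquad(0\le i\le j\le n).\tag{3.11}$$
A *contact* is an equality in (3.11) with $i<j$. Each $Z_i$ is admissible for the list $i,\dots,n$.

**Lemma 3.3.** *If $R$ is admissible, (3.11) holds and $Y_n=R(p_n)$, then $\Lambda(Y)\le[R]_{0n}$.*

*Proof.* We induct on $n$. The claim is trivial if $n=0$ or $R\equiv0$, so assume $n\ge1$ and $Y_n>0$.

Suppose there is a contact $(i,j)\ne(0,n)$. Induction on the list $i,\dots,j$ gives
$$\sum_{i<a\le j}[Z_a]_{a-1,a}\le[Z_i]_{ij}.\tag{3.12}$$
Delete the nodes $i,\dots,j-1$. If $i\ge1$, the new consecutive pair $(i-1,j)$ has polynomial $Z_i$. In all cases the shorter list satisfies the hypotheses. Its conclusion and (3.12) prove the claim.

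Otherwise, process $Y_0,\dots,Y_{n-1}$ in turn. The values of one height that satisfy (3.11) form a compact interval. By convexity, we can move that height to an endpoint without decreasing $\Lambda$. If this creates a new contact, we are done. If it never does, we reach $Y_0\in\{0,R(p_0)\}$ and $Y_1=\dots=Y_{n-1}=0$. Two consecutive zero heights would give $Z_i\equiv0$, contradicting $Y_n>0$. Two cases remain.

If $n=1$, apply Lemma 3.2(i) to $R-Z_1$.

If $n=2$, then $Y=(R(p_0),0,R(p_2))$. Put $a=p_1-p_0$ and $b=p_2-p_1$. Subtract the quadratic interpolating the three heights from each of $R,Z_1,Z_2$, and apply (3.10). This gives
$$[R]_{02}-\Lambda(Y)=\frac{(a+b)R(p_1)}{ab}\,e_{02}+c\,(e_{01}-e_{12}),\qquad c=\frac{Y_0b^2-Y_2a^2}{ab(a+b)}.$$
The condition $Z_1(p_2)\ge Y_2$ says $c\ge0$. Moreover,
$$c\,\frac{2a+b}b\le\frac{Y_0(2a+b)}{a(a+b)}\le\frac{(a+b)R(p_1)}{ab}.$$
Lemma 3.2(ii) completes the proof. ∎

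### 3.4 Accounting for the Final Objective Gap

Let $\lambda(p)=2p-2H-1$. At each node, $\sigma_j:=-\lambda(p_j)$ is positive. For $\ell>0$, define
$$\mu_j(\ell)=\max_v\big\{\tfrac2\ell\big(\phi_j-\Psi(w_j-\ell v)\big)-\|v\|^2\big\}.$$
This is nonincreasing in $\ell$ by convexity, and it lies in $[0,G_j]$ by Lemma 3.1(i). It satisfies
$$\min_w\big\{2\ell\,\Psi(w)+\|w_j-w\|^2\big\}=2\ell\phi_j-\ell^2\mu_j(\ell).\tag{3.13}$$
Our bound on the final gap is the nondecreasing affine function
$$V_j(Y)=2\phi_j+YG_j-(Y+\sigma_j)\,\mu_j(\sigma_j).$$
For $c<H+\frac12$, let $W_c(p)=(p-c)^2/(-\lambda(c))$. This is the smallest multiple of $(p-c)^2$ that is at least $\lambda$ on $\mathbb R$. We call it *tangent*.

**Lemma 3.4.** *(i) If $k<l$ are nodes and $p_k\le c\le p_l$, then $[W_c]_{kl}+V_l(W_c(p_l))\le V_k(W_c(p_k))$.*

*(ii) If $k$ is the last node and $c=\tau_{k+1}$, then $2\delta_t\le V^*:=V_k(W_c(p_k))$.*

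*(iii) If $R$ is admissible at $p_j$ and $R\ge\lambda$ on $[p_j,\infty)$, then $V_j(R(p_j))\le\langle R\rangle_j$.*

*Proof.* Put $K=-\lambda(c)$ and $\ell_j=K+c-p_j=(K+\sigma_j)/2>0$. Then $\ell_j^2/K=W_c(p_j)+\sigma_j$. Let
$$U_j=2\phi_j+W_c(p_j)G_j-\ell_j^2\mu_j(\ell_j)/K.$$
Since $\sigma_j-\ell_j=c-p_j$, we have $U_j\le V_j(W_c(p_j))$ when $p_j\le c$. The reverse inequality holds when $p_j\ge c$. By (3.13),
$$K\big(\langle W_c\rangle_j-U_j\big)=\max_w\big\{d_j-\|w_j-w\|^2-2\ell_j\Psi(w)\big\},$$
which is nondecreasing in $j$ by (3.8). Thus $[W_c]_{kl}+U_l\le U_k$, proving (i).

For (ii), put $s=p_t-c$, so that $K=2s-1$. Lemma 3.1(i) gives
$$\|w_t-w\|^2+(s-1)^2G_t\ge2(s-1)(\phi_t-\Psi(w)).$$
With Lemma 3.1(iii), this yields $2K(\delta_t-\Psi(w))\le E_{k+1}(w)$. Apply Lemma 3.1(ii) and minimize over $w$ using (3.13). The result is $2\delta_t\le U_k\le V^*$.

For (iii), write $R-\lambda=a(p-p_j)^2-2b(p-p_j)+q$. Here $a\ge0$, $b\le1$ and $q\ge\sigma_j$, and
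$$\langle R\rangle_j-V_j(R(p_j))=a\,d_j-2b\,\phi_j+q\,\mu_j(\sigma_j).$$
This is nonnegative if $b\le0$. Otherwise $aq\ge b^2$ and $\ell=q/b\ge\sigma_j$. Taking $w=w_\star$ in (3.13) gives $\mu_j(\sigma_j)\ge\mu_j(\ell)\ge2\phi_j/\ell-d_j/\ell^2$, which suffices. ∎

**Lemma 3.5.** *Suppose $R$ is admissible, (3.11) holds, and $Z_i\ge\lambda$ on $\mathbb R$ for $1\le i\le n$. Then some node $j$ in the list has*
$$\Lambda(Y)+V_n(Y_n)\le[R]_{0j}+V_j(R(p_j)).$$

*Proof.* We induct on $n$. For $n=0$, the claim is monotonicity of $V_0$. There are two ways to shorten the list.

If there is a contact, Lemma 3.3 gives (3.12), and we delete nodes as in that proof.

If some $Z_i$ with $i\ge1$ is tangent, apply induction to the list $i,\dots,n$ with $Z_i$ in place of $R$. With Lemma 3.4(i), this gives, for some $j\ge i$,
$$\sum_{a\ge i}[Z_a]_{a-1,a}+V_n(Y_n)\le[Z_i]_{i-1,j}+V_j(Z_i(p_j))\le V_{i-1}(Y_{i-1}).$$
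Induction on $0,\dots,i-1$ finishes this case.

Otherwise, move each of $Y_0,\dots,Y_n$ in turn to an endpoint of the connected set of values allowed by the hypotheses. By convexity, this can be done without decreasing $\Lambda(Y)+V_n(Y_n)$. If no contact or tangency appears, we reach $Y_0\in\{0,R(p_0)\}$ and $Y_1=\dots=Y_n=0$. Since $Z_i\equiv0$ violates $Z_i\ge\lambda$, we must have $n=1$ and $Y_0=R(p_0)$.

Put $\ell=p_1-p_0\le\sigma_0$, so that $Z_1=Y_0(p-p_1)^2/\ell^2$. The quantity $V_0(Y_0)-[Z_1]_{01}-V_1(0)$ is affine in $Y_0$. By (3.8) and (3.13), its slope is
$$\frac{2\ell\phi_0-d_0+d_1}{\ell^2}-\mu_0(\sigma_0)\ge\mu_0(\ell)-\mu_0(\sigma_0)\ge0.$$
It is nonnegative at the smaller height that makes $Z_1$ tangent, by Lemma 3.4(i). So the claim holds with $j=0$. ∎

### 3.5 Cut Sets Certify the Guarantees

**Theorem 3.6.** *Let $R(p)=\alpha p^2+\beta(2p-1)$ with $\alpha,\beta\ge0$. Suppose $R\ge\lambda$ on $[1,\infty)$ and*
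$$R(s_0)\ge s_0^2\,\pi_J^2\,\omega(s_k)\quad\text{for every nonempty cut set }J.\tag{3.14}$$
*Then $2\delta_t\le\alpha\mathcal E+2\beta\delta_0$. If there is a node, $V^*$ obeys the same bound.*

*Proof.* Suppose first that there is no node. Set $d_t=\|w_t-w_\star\|^2$. Then (3.9) holds at $t$, and $2\delta_t=\langle\lambda\rangle_t$. Lemma 3.1 gives $0\le\phi_t\le\sqrt{d_tG_t}$. The polynomial $P=R-\lambda$ is convex and nonnegative on $[p_t,\infty)$, so either $P'(p_t)\ge0$ or $P'(p_t)^2\le2P''P(p_t)$. In both cases $\langle P\rangle_t\ge0$, proving the claim.

Now suppose there are nodes. For each node, write $c_j=p_j+h_j-1$ for the time at which its step ends. Call a list of nodes a *skeleton* if

1. it contains the first node;
2. consecutive members $k<l$ satisfy $[(p-c_k)^2]_{kl}\ge0$;
3. its last member $n$ satisfies $V^*\le V_n(W_{c_n}(p_n))$.

The list of all nodes is a skeleton. Take a shortest skeleton and relabel it $0,\dots,n$. Define heights backward by
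$$Y_n=W_{c_n}(p_n),\qquad Y_{i-1}=Y_i\Big(\frac{c_{i-1}-p_{i-1}}{p_i-c_{i-1}}\Big)^2.$$
Each $Z_i$ with $i\ge1$ is then a positive multiple of $(p-c_{i-1})^2$. Hence $[Z_i]_{i-1,i}\ge0$.

We claim that every $i\ge1$ satisfies $Z_i\ge\lambda$ and $Z_i(p_j)\ge Y_j$ for $j\ge i$. Suppose not, and let $i$ be the largest failing index. Let $\widehat Z$ be the smallest multiple of $Z_i$ satisfying these conditions. Then $\widehat Z(p_i)>Y_i$, and one of two cases holds.

- We have $\widehat Z(p_j)=Y_j$ for some $j>i$. Lemma 3.3 on $i,\dots,j$ gives $[\widehat Z]_{ij}\ge0$, so $[\widehat Z]_{i-1,j}\ge0$. Deleting $i,\dots,j-1$ leaves a skeleton.
- We have $\widehat Z=W_{c_{i-1}}$. Lemma 3.5 on $i,\dots,n$ and Lemma 3.4(i) give, for some $j\ge i$,
$$V_n(Y_n)\le[\widehat Z]_{i-1,j}+V_j(\widehat Z(p_j))\le V_{i-1}(\widehat Z(p_{i-1})).$$
Deleting $i,\dots,n$ leaves a skeleton.

Both cases contradict minimality, so the claim holds.

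For the cut set formed by skeleton members $j,\dots,n$, inequality (3.14) reads $R(p_j)\ge Y_j$. All hypotheses of Lemma 3.5 therefore hold. That lemma, Lemma 3.4(ii)–(iii) and (3.9) give
$$2\delta_t\le V^*\le\Lambda(Y)+V_n(Y_n)\le\langle R\rangle_0\le\alpha\mathcal E+2\beta\delta_0 ,$$
where $\langle R\rangle_0$ is taken at the first node and $\delta_0$ is the initial gap. ∎

*Proof of Theorem 1.1.* For (a), take $R=\Gamma(h)p^2$. Condition (3.14) holds by definition. The empty cut set gives $\Gamma(h)\ge1/(2H+1)$, so $R\ge\lambda$.

For (b), take
$$\eta=\min\{2H\delta/E,\ 1-\Theta(h)\},\qquad\alpha=\frac{\eta^2}{2H},\qquad\beta=1-\eta.$$
Then $R-\lambda=(\eta p-2H)^2/(2H)+\eta\ge0$, and $\beta\ge\Theta(h)$ gives (3.14). Therefore
$$\delta_t\le(1-\eta)\delta+\frac{\eta^2E}{4H}\le\Big(1-\frac\eta2\Big)\delta.$$

For (c), let $R=\alpha p^2+\beta(2p-1)$ be either $\Phi(h)p^2$ or $\Gamma(\operatorname{rev}h)(2p-1)$. In both cases $R(s_0)\ge s_0^2\pi_J^2$ for every $J$. Append a step $1+m$ to $h$, and apply Theorem 3.6 to the longer pattern with the polynomial $m^2R+\Gamma(h)p^2$. The first term covers the cut sets containing the new step. The second covers the other cut sets and dominates the new $\lambda$.

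Since $\Psi\ge0$, we have $\mu_t(\ell)\le2\phi_t/\ell$. As $\sigma_t=2m+1$, this gives
$$m^2\Big(G_t-\frac{2\phi_t}{2m+1}\Big)\le V_t(m^2)=V^*\le m^2(\alpha\mathcal E+2\beta\delta_0)+\Gamma(h)\mathcal E.$$
The values $\phi_t$ and $G_t$ do not depend on $m$. Divide by $m^2$, let $m\to\infty$, and use $\|\mathcal G(x_t)\|^2\le G_t$. ∎

## 4 Future Directions

Every pattern that passes our test keeps its long steps and its rate when a constraint or regularizer is added. Three questions remain open.

**A Necessary and Sufficient Test.** The length $31$ pattern certified in [1] narrowly fails our test. Cutting at its middle step and at the following steps $2.0,3.9,2.0,8.2$ gives $\Theta>1.007$. We do not know whether patterns like this one also transfer to composite problems.

**Exact Straightforwardness.** For general $r$, our decrease is $H\delta^2/(LD^2+2\delta)$, which differs from the unconstrained one by $O(\delta^3)$. The experiment in [1] tested $\epsilon=0$ numerically at a fixed $\Delta$. Theorem 2.2 shows that any difference it detects disappears once an arbitrarily small $\epsilon$ is allowed and $\Delta$ may shrink. We have not decided the composite case with $\epsilon=0$.

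**The Longest Patterns.** We conjecture that $\Sigma_t$ is the exact supremum of $H$ in Theorem 2.4 for every $t$. This is the analogue for straightforward patterns of the minimax conjecture in [4].
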